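# Prescribing the step sizes and orders for which a system of variational inequalities is solvable in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the solvability of a cyclic system of $N$ variational inequalities with inverse-strongly monotone operators can depend on the step sizes and on the order of the operators. For each cyclic order, the step sizes in the open stability range that give a solvable system form an $F_\sigma$ set. For $N\ge2$ there is no other restriction: every family of $F_\sigma$ sets, one for each order, occurs for gradients of convex functions on $\mathbb R^{2N}$. The dimension required grows linearly with $N$. For $N\ge3$, every such family also occurs for relaxed projections onto closed affine subspaces of $\ell^2$. Consequently, De Pierro's conjecture on under-relaxed projections fails for three closed affine subspaces, even in the weak topology. For projections onto closed convex sets with a common relaxation parameter, arbitrary $F_\sigma$ sets occur in $\mathbb R^3$ but not in the plane.

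**MSC:** 47J20; 47H09; 90C25

**Keywords:** System of variational inequalities; Solvability; Cyclic projections; Affine subspace; De Pierro's conjecture

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. An operator $B:C\to H$ is $\xi$-inverse-strongly monotone if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y\in C$. We take $\xi=1$, which only rescales the step sizes, and put $\Omega=(0,2)^N$.

An *order* $\pi$ is a listing of $1,\dots,N$ that begins with $1$. We write $j\prec i$ if $j$ is listed before $i$, and $i^+$ for the cyclic successor of $i$. Three related problems will be considered.

**Problem 1** (System of variational inequalities (SVI)) Let $B_1,\dots,B_N:C\to H$ be $1$-inverse-strongly monotone and let $\lambda\in\Omega$. Find $x_1,\dots,x_N\in C$ such that

$$\langle\lambda_iB_ix_i+x_{i^+}-x_i,\;x-x_{i^+}\rangle\ge0,\qquad\forall x\in C,\quad i=1,\dots,N.\tag{1}$$

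Equivalently, $x_{i^+}=P_C(I-\lambda_iB_i)x_i$ for all $i$. Thus the solutions correspond, through $x_1$, to the fixed points of the composition $G_{\pi,\lambda}$ of these $N$ mappings, applied in the order $\pi$. The *solvability set* of the order $\pi$ is

$$\Lambda_\pi=\{\lambda\in\Omega:\operatorname{Fix}(G_{\pi,\lambda})\neq\emptyset\}.$$

The case $N=2$ was studied by Ceng, Wang and Yao [10]. Zhao, Liu and Sun [14] combine the general system with a hierarchical fixed point problem and a split equilibrium problem. Their convergence theorem assumes, in particular, that the composition has a fixed point. For $N=1$ this assumption does not depend on the step size. We ask what its validity for some step sizes and orders implies for the others when $N\ge2$.

**Problem 2** (Cycles of relaxed projections) Let $A_1,\dots,A_N\subset H$ be nonempty closed convex sets. Solve (1) with $C=H$ and $B_i=I-P_{A_i}$.

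The solutions are the cycles of the relaxed projection method; see [3, 5].

**Problem 3** (Weighted least squares) For $\omega\in\Delta=\{\omega\in(0,1]^N:\sum_i\omega_i=1\}$, minimize $\sum_i\omega_i\,d(x,A_i)^2$ over $x\in H$.

De Pierro [13] conjectured that, when the problem with equal weights has a solution, the limit cycles for $\lambda=(\varepsilon,\dots,\varepsilon)$ approach such a solution as $\varepsilon\downarrow0$. This holds for linear systems in finite dimension [11] and for translates of subspaces that satisfy a regularity condition [7]. Further positive results are in [4]. Cominetti, Roshchina and Williamson [12] disproved the conjecture with three convex sets in $\mathbb R^3$. That counterexample leaves open the case of affine subspaces without regularity.

The closest earlier results on our question are examples. De Pierro [13] and Baillon, Combettes and Cominetti [4] use parallel lines and a convex set with an asymptote to show that the existence of cycles can depend on the order or on the relaxation parameter. Bauschke and Moursi [8] discuss the effect of cyclic and noncyclic permutations on compositions.

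We replace these examples by a characterization. For $N\ge2$, the possible families $(\Lambda_\pi)_\pi$ are exactly the families of $F_\sigma$ subsets of $\Omega$. For $N\ge3$, all of them occur in Problem 2 with closed affine subspaces. In that setting we can also prescribe the weights for which Problem 3 is solvable and, when all $\lambda_i\le1$, the norm of the solution up to an arbitrarily small error. To our knowledge these results are new.

Section 2 contains the notation and the lemmas. Section 3 treats necessity, affine subspaces and finite-dimensional spaces, in that order. Section 4 concludes.

## 2 Preliminaries

An $F_\sigma$ subset of $\Omega$, $\Delta$ or $\mathbb R^n$ is the same as a countable union of compact subsets. We write $N_A(z)$ for the normal cone to $A$ at $z$, and use $\inf\emptyset=+\infty$.

**Lemma 2.1** ([2, 6]) *The following hold.*

(a) *For $\lambda\in\Omega$, the mappings $P_C(I-\lambda_iB_i)$ and their compositions are averaged, hence nonexpansive.*

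(b) *If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

(c) *If $T:H\to H$ is affine and averaged, then every orbit converges in norm when $\operatorname{Fix}(T)\ne\emptyset$. Otherwise every orbit tends to infinity in norm.*

(d) *If $g$ is proper, convex and lower semicontinuous, then $B=I-\operatorname{prox}_g$ is $1$-inverse-strongly monotone and is the gradient of a convex function. Moreover, $Bx=v$ if and only if $v\in\partial g(x-v)$.*

We next place Problems 2 and 3 in one parameter space. Let $\mathcal Q$ be the compact set of real $N\times N$ matrices $M$ of the following form, for some order $\pi$:

$$M_{ii}=m_i\ge0,\qquad\sum_im_i=1,\qquad M_{ij}=\begin{cases}s,&j\prec i,\\0,&i\prec j,\end{cases}\qquad0\le s\le2\min_im_i.$$

The number $s=s(M)$ is a continuous function of $M$. Let $\mathcal P$ be the relatively open subset of $\mathcal Q$ on which $s<2\min_im_i$. Note that $s<2/N$ on $\mathcal P$.

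- The matrices in $\mathcal P$ with $s>0$ correspond bijectively to the pairs $(\pi,\lambda)$, through $\lambda_i=s/m_i$ and $s=(\sum_i1/\lambda_i)^{-1}$. For these, put $\operatorname{Sol}(M)=\operatorname{Fix}(G_{\pi,\lambda})$, with the data of Problem 2.
- The matrices in $\mathcal P$ with $s=0$ correspond bijectively to the weights $\omega\in\Delta$, with $\omega_i$ proportional to $1/m_i$. For these, let $\operatorname{Sol}(M)$ be the solution set of Problem 3.

The next lemma is a form of the familiar dual description of Kaczmarz's method; compare [9].

**Lemma 2.2** *Let $M\in\mathcal P$. Then $x\in\operatorname{Sol}(M)$ if and only if there are $u_1,\dots,u_N\in H$ such that*

$$\sum_iu_i=0,\qquad z_i:=x-\sum_jM_{ij}u_j\in A_i,\qquad u_i\in N_{A_i}(z_i)\quad(i=1,\dots,N).\tag{2}$$

*Proof* Put $x_i=x-s\sum_{j\prec i}u_j$, so that $z_i=x_i-m_iu_i$. The last two conditions in (2) say that $z_i=P_{A_i}x_i$, that is,

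$$u_i=\frac1{m_i}B_i\Bigl(x-s\sum_{j\prec i}u_j\Bigr).\tag{3}$$

This recursion determines the $u_i$ from $x$. Write $\Phi_M(x)=\sum_iu_i$. If $s>0$, then $su_i=\lambda_iB_ix_i$, so $\Phi_M=(I-G_{\pi,\lambda})/s$. If $s=0$, then $\Phi_M$ is a positive multiple of $I-\sum_i\omega_iP_{A_i}$, and hence of the gradient of the convex objective in Problem 3. In both cases $\operatorname{Sol}(M)=\Phi_M^{-1}(0)$. □

The last two lemmas develop the asymptote mechanism of the examples in [4, 13].

**Lemma 2.3** *Suppose that $e=(0,1)$ is a recession direction of each closed convex set $A_i\subset\mathbb R^n\times\mathbb R$. Let $I_i$ be the image of $A_i$ in $\mathbb R^n$. For given $(\pi,\lambda)$, Problem 2 is solvable if and only if Problem 2 for the closures $\overline{I_i}$ has a solution $(y_i)$ with $P_{\overline{I_i}}y_i\in I_i$ for all $i$.*

*Proof* In (2), each $\langle u_i,e\rangle$ is nonpositive and their sum is zero. Hence all of them vanish. A vector $(v,0)$ is normal to $A_i$ at $(z,t)\in A_i$ exactly when $v$ is normal to $\overline{I_i}$ at $z$. So a solution of (2) projects to a solution of the stated kind.

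Conversely, given such a solution, choose $t$ so large that $(P_{\overline{I_i}}y_i,t)\in A_i$ for all $i$. Then the points $(y_i,t)$ solve Problem 2 for the sets $A_i$. □

**Lemma 2.4** *For every $F_\sigma$ set $Z\subset\mathbb R^n$ there is a convex function $g:\mathbb R^n\times\mathbb R\to\mathbb R$ with the following properties.*

(a) *$g(y,t)$ is nonincreasing in $t$ and tends to $\frac12\|y\|^2$ as $t\to+\infty$.*

(b) *$g(y,t)=\frac12\|y\|^2$ for some $t$ if and only if $y\in Z$.*

(c) *$(v,0)\in\partial g(y,t)$ if and only if $v=y$ and $g(y,t)=\frac12\|y\|^2$.*

*Proof* Write $Z=\bigcup_{k\ge1}Z_k$ with increasing compact sets $Z_k$. Put $\varepsilon_k(c)=\min\{1,d(c,Z_k)\}^2/(2k^2)$ and

$$g(y,t)=\sup_{c\in\mathbb R^n,\ k\ge1}\Bigl\{\tfrac12\|y\|^2-\tfrac12\|y-c\|^2+\varepsilon_k(c)(k-t)_+\Bigr\}.$$

Each expression in braces is affine in $y$ plus a convex nonincreasing function of $t$. Its last term is at most $(1+|t|)/2$, and at most $1/(2t)$ when $t>0$. Taking $c=y$ gives $g(y,t)\ge\frac12\|y\|^2$. Thus $g$ is finite and convex, and (a) holds.

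If $y\notin Z$, the choice $c=y$, $k>t$ gives $g(y,t)>\frac12\|y\|^2$. If $y\in Z_l$, take $t=l$. The last term then vanishes for $k\le l$. For $k>l$ it is at most $\frac12d(c,Z_k)^2\le\frac12\|y-c\|^2$. This proves (b).

If $(v,0)\in\partial g(y,t)$, letting $t'\to+\infty$ in the subgradient inequality at $(y',t')$ gives

$$\tfrac12\|y'\|^2\ge g(y,t)+\langle v,y'-y\rangle,\qquad\forall y'\in\mathbb R^n.$$

Taking $y'=y$ gives $g(y,t)=\frac12\|y\|^2$, and then $v=y$. The converse follows from $g(y',t')\ge\frac12\|y'\|^2$. □

## 3 Main results

**Theorem 3.1** *For any data in Problem 1 and any order $\pi$, the function*

$$\lambda\mapsto\inf\{\|x\|:x\in\operatorname{Fix}(G_{\pi,\lambda})\}$$

*is lower semicontinuous on $\Omega$. In particular, $\Lambda_\pi$ is an $F_\sigma$ set. For any closed convex sets in Problems 2 and 3, the function $M\mapsto\inf\{\|x\|:x\in\operatorname{Sol}(M)\}$ is lower semicontinuous on $\mathcal P$.*

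*Proof* Let $\lambda^n\to\lambda$ in $\Omega$, and let $x^n\in\operatorname{Fix}(G_{\pi,\lambda^n})$ be bounded. The $B_i$ are Lipschitzian, so $G_{\pi,\lambda^n}\to G_{\pi,\lambda}$ uniformly on bounded sets. Hence $x^n-G_{\pi,\lambda}x^n\to0$. By Lemma 2.1(b), every weak cluster point of $\{x^n\}$ is fixed by $G_{\pi,\lambda}$. The norm is weakly lower semicontinuous, so the first assertion follows. The set $\Lambda_\pi$ is a countable union of sublevel sets of this function.

For the last assertion, let $M^n\to M$ in $\mathcal P$, and pass to a subsequence with a fixed order. By (3), $\Phi_{M^n}\to\Phi_M$ uniformly on bounded sets. Since $\Phi_M$ is a positive multiple of $I-T$ with $T$ nonexpansive, the same argument applies. □

The next theorem is a converse for affine subspaces.

**Theorem 3.2** *Let $N\ge3$, let $\varphi:\mathcal P\to[0,+\infty]$ be lower semicontinuous, and let $\eta>0$. There are closed affine subspaces $A_1,\dots,A_N$ of $\ell^2$ such that, for every $M\in\mathcal P$:*

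(i) *$\operatorname{Sol}(M)$ is empty if $\varphi(M)=+\infty$, and is a single point $x(M)$ otherwise;*

(ii) *if $\varphi(M)<+\infty$ and $s(M)\le1/N$, then $\bigl|\,\|x(M)\|-\varphi(M)\bigr|\le\eta$.*

The condition $s(M)\le1/N$ covers all weights $\omega$, and all pairs $(\pi,\lambda)$ with $\lambda\in(0,1]^N$.

*Proof* We use complex spaces, with inner products linear in the first variable, and regard them as real Hilbert spaces by taking real parts. We first build finite-dimensional systems whose solutions approximate a given continuous function, and then take a direct sum.

Let $\mathcal H$ be the real vector space of Hermitian $N\times N$ matrices $\Gamma$ with $\Gamma\mathbf1=0$. Let $\mathcal H_+$ be its open subset of positive semidefinite matrices of rank $N-1$. Every $\Gamma\in\mathcal H_+$ has the form $\Gamma_{ij}=\langle a_j,a_i\rangle$, where $a_1,\dots,a_N$ span $\mathbb C^{N-1}$ and $\sum_ia_i=0$ is their only linear relation up to a scalar.

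For $\Gamma\in\mathcal H$ and $M\in\mathcal Q$, put

$$\mu_\Gamma(M)=\sum_{i,j}M_{ij}\Gamma_{ij},\qquad w_i=m_i-\frac s2\ge0.$$

The symmetric part of $M$ is $\operatorname{diag}(w_i)+\frac s2\mathbf1\mathbf1^{\mathsf T}$, and $\sum_iw_i=1-Ns/2$. Therefore

$$\operatorname{Re}\mu_\Gamma(M)=\sum_iw_i\Gamma_{ii}>0\qquad\text{if }\Gamma\in\mathcal H_+\text{ and }s(M)<2/N.\tag{4}$$

In Steps 1 and 2 we fix $s_0\in(0,2/N)$ and put $X=\{M\in\mathcal Q:s(M)\le s_0\}$.

*Step 1.* We show that every continuous function $f$ on $X$ is a uniform limit of functions

$$t(M)=\frac{\sum_{k=1}^p\beta_k/\mu_{\Gamma_k}(M)}{\sum_{k=1}^p1/\mu_{\Gamma_k}(M)},\qquad p\ge1,\quad\beta_k\in\mathbb C,\quad\Gamma_k\in\mathcal H_+.\tag{5}$$

By (4), the denominator has positive real part whenever $s(M)<2/N$.

Let $\Gamma_0=I-\frac1N\mathbf1\mathbf1^{\mathsf T}\in\mathcal H_+$. The function $\mu_{\Gamma_0}$ is real and positive on $X$. For $D\in\mathcal H$, set $\ell_D=\mu_D/\mu_{\Gamma_0}$. This family of continuous functions contains $\ell_{\Gamma_0}=1$, and it is closed under conjugation because $\overline{\ell_D}=\ell_{\overline D}$.

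It also separates the points of $X$. Suppose that $\ell_D(M)=\ell_D(M')$ for all $D$, and put $c=\mu_{\Gamma_0}(M)/\mu_{\Gamma_0}(M')>0$. For real vectors $v,v'\perp\mathbf1$, the matrix $vv'^{\mathsf T}$ lies in the complex span of $\mathcal H$. Hence

$$v^{\mathsf T}(M-cM')v'=0\qquad\text{for all real }v,v'\perp\mathbf1.$$

Taking $v=v'=e_i-e_j$ gives $w_i+w_j=c(w_i'+w_j')$ for $i\ne j$. Since $N\ge3$, it follows that $w_i=cw_i'$ for all $i$. For distinct $i,j\ge2$, we have

$$(e_i-e_1)^{\mathsf T}(M-M^{\mathsf T})(e_j-e_1)=\begin{cases}s,&j\prec i,\\-s,&i\prec j.\end{cases}$$

Thus $s=cs'$, and the two orders agree if $s>0$. Consequently $M=cM'$, and comparison of the traces gives $M=M'$. By the Stone–Weierstrass theorem, the complex algebra generated by the $\ell_D$ is dense in $C(X)$.

Now let $0<\gamma\le1/4$, and consider the neighborhood of zero

$$U=\{D\in\mathcal H:\Gamma_0-D\in\mathcal H_+,\ \|\ell_D\|_\infty<\gamma\}.$$

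Let $V$ be the closed complex span of the functions $(1-\ell_D)^{-1}$, $D\in U$. For any $D\in\mathcal H$ and small real $\tau$, the function $\sum_{n\ge0}\tau^n\ell_D^n$ belongs to $V$. Differentiating at $\tau=0$ gives $\ell_D^n\in V$. By polarization, $V$ contains all products $\ell_{D_1}\cdots\ell_{D_n}$. Hence $V=C(X)$.

We can therefore choose $D_1,\dots,D_p\in U$ and $\beta_k\in\mathbb C$ such that

$$\Bigl\|\frac1p\sum_k\frac{\beta_k}{1-\ell_{D_k}}-f\Bigr\|_\infty\le\gamma.$$

The definition of $U$ also gives

$$\Bigl\|\frac1p\sum_k\frac1{1-\ell_{D_k}}-1\Bigr\|_\infty\le2\gamma.$$

With $\Gamma_k=\Gamma_0-D_k$ we have $\mu_{\Gamma_k}=\mu_{\Gamma_0}(1-\ell_{D_k})$, so (5) is the quotient of these two averages. Thus $\|t-f\|_\infty\le2\gamma(1+2\|f\|_\infty)$, which proves the claim.

*Step 2.* Let $f\in C(X)$ be real and let $\varepsilon>0$. We construct a finite-dimensional space $E$, a unit vector $e\in E$ and affine subspaces $A_i\subset E$ with $d(0,A_i)\le\varepsilon$ such that $\operatorname{Sol}(M)$ is a single point $x(M)$ for every $M\in\mathcal P$, and

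$$\|x(M)-f(M)e\|\le\varepsilon\qquad(M\in X\cap\mathcal P).\tag{6}$$

Choose a function (5) within $\varepsilon/2$ of $f$. Let $a_{1k},\dots,a_{Nk}\in\mathbb C^{N-1}$ represent $\Gamma_k$ as above. Put $E=(\mathbb C^{N-1})^p\times\mathbb C$, with points $(y_1,\dots,y_p,t)$, and let $e=(0,\dots,0,1)$. For $\delta>0$, define

$$\begin{aligned}A_1&=\{(y,t):\langle y_k,a_{1k}\rangle+\delta t=\delta\beta_k\text{ for all }k\},\\A_i&=\{(y,t):\langle y_k,a_{ik}\rangle=0\text{ for all }k\}\qquad(i\ge2).\end{aligned}$$

We solve (2) for $x=(y,t)$. A normal vector to $A_i$ has the form

$$u_i=(c_{i1}a_{i1},\dots,c_{ip}a_{ip},\theta_i),$$

where $\theta_1=\delta\sum_kc_{1k}$ and $\theta_i=0$ for $i\ge2$. So $\sum_iu_i=0$ holds exactly when $c_{ik}=c_k$ is independent of $i$ and $\sum_kc_k=0$. In that case all $\theta_i$ vanish, and the conditions $z_i\in A_i$ become

$$\langle y_k,a_{ik}\rangle=c_k\sum_jM_{ij}\langle a_{jk},a_{ik}\rangle+\begin{cases}\delta(\beta_k-t),&i=1,\\0,&i\ge2.\end{cases}\tag{7}$$

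The mapping $y_k\mapsto(\langle y_k,a_{ik}\rangle)_i$ is a bijection from $\mathbb C^{N-1}$ onto the vectors in $\mathbb C^N$ with zero sum. Hence (7) has a solution $y_k$, necessarily unique, if and only if

$$c_k\,\mu_{\Gamma_k}(M)=\delta(t-\beta_k).$$

The remaining condition $\sum_kc_k=0$ says precisely that $t$ equals the number $t(M)$ in (5).

Thus the solution exists and is unique for every $M\in\mathcal P$. It has the form $(\delta\hat y(M),t(M))$, where $\hat y$ is independent of $\delta$ and is given by a formula that is continuous on the compact set $X$.

Finally, $0\in A_i$ for $i\ge2$. The set $A_1$ contains the point with $t=0$ and $y_k=\delta\beta_ka_{1k}/\|a_{1k}\|^2$. A sufficiently small $\delta$ therefore gives both (6) and $d(0,A_i)\le\varepsilon$.

*Step 3.* We pass to a direct sum. Extend $\varphi$ by zero to $\mathcal Q$. The extension is lower semicontinuous, because $\mathcal P$ is open in $\mathcal Q$ and $\varphi\ge0$. It is therefore the pointwise limit of continuous functions $0=\psi_0\le\psi_1\le\cdots$. With $f_n=(\psi_n^2-\psi_{n-1}^2)^{1/2}$, we have

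$$\varphi^2=\sum_{n\ge1}f_n^2.$$

Apply Step 2 to $f_n$, with $\varepsilon=2^{-n}\eta$ and $s_0=\frac2N\cdot\frac n{n+1}$. Denote the resulting objects by $E_n$, $A_i^n$ and $x^n(M)$. Put

$$H=\bigoplus_{n\ge1}E_n\cong\ell^2,\qquad A_i=\{(x^n)\in H:x^n\in A_i^n\text{ for all }n\}.$$

Since $\sum_nd(0,A_i^n)^2<\infty$, each $A_i$ is a nonempty closed affine subspace, and $P_{A_i}$ acts componentwise. So does $\Phi_M$. It follows that $\operatorname{Sol}(M)$ consists of the sequence $(x^n(M))_n$ if that sequence is square summable, and is empty otherwise.

For every $M\in\mathcal P$, (6) gives

$$\bigl|\,\|x^n(M)\|-f_n(M)\bigr|\le2^{-n}\eta$$

for all sufficiently large $n$. This proves (i). If $s(M)\le1/N$, the estimate holds for every $n\ge1$, and the triangle inequality in $\ell^2$ gives (ii). □

**Corollary 3.1** *Let $N\ge3$. Prescribe an $F_\sigma$ set $L_\pi\subset\Omega$ for each order $\pi$, and an $F_\sigma$ set $W\subset\Delta$. There are closed affine subspaces $A_1,\dots,A_N$ of $\ell^2$ such that $\Lambda_\pi=L_\pi$ for all $\pi$, and Problem 3 is solvable exactly for $\omega\in W$.*

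*The iterates of $G_{\pi,\lambda}$ converge in norm from every starting point if $\lambda\in L_\pi$, and tend to infinity in norm otherwise.*

*Proof* The matrices corresponding to the prescribed parameters form a union of increasing compact sets $K_n\subset\mathcal P$. Apply Theorem 3.2 to the lower semicontinuous function $\varphi(M)=\inf\{n:M\in K_n\}$, and then use Lemma 2.1(c). □

For example, the ordinary method of cyclic projections onto $N\ge3$ closed affine subspaces can converge for any prescribed collection of cyclic orders and diverge for all others. For three such subspaces, the relaxed method with a common parameter can converge exactly when that parameter is rational.

**Corollary 3.2** *Let $N\ge3$ and let $h:(0,1]\to[0,\infty)$ be continuous. There are closed affine subspaces $A_1,\dots,A_N$ of $\ell^2$ for which Problems 2 and 3 have unique solutions for all parameters, while the fixed point $x_\varepsilon$ of $G_{\pi,(\varepsilon,\dots,\varepsilon)}$ satisfies*

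$$\|x_\varepsilon\|\ge h(\varepsilon)\qquad\text{for every order }\pi\text{ and every }\varepsilon\in(0,1].$$

*In particular, De Pierro's conjecture fails for closed affine subspaces, even with weak convergence.*

*Proof* Put $\varphi(M)=1+h(\min\{1,Ns(M)\})$ if $s(M)>0$, and $\varphi(M)=0$ if $s(M)=0$. This function is finite and lower semicontinuous. Apply Theorem 3.2 with $\eta=1$, noting that $s=\varepsilon/N$ for $\lambda=(\varepsilon,\dots,\varepsilon)$. For $h(\varepsilon)=1/\varepsilon$, no sequence $x_{\varepsilon_n}$ with $\varepsilon_n\to0$ converges weakly. □

**Remark 3.1** The assumption $N\ge3$ is necessary. For $N=2$, (2) gives $u_2=-u_1$ and $z_2-z_1=(1-s)u_1$, with $s<1$. Hence $\operatorname{Sol}(M)\ne\emptyset$ exactly when the distance between $A_1$ and $A_2$ is attained, whatever $M$ is.

Infinite dimension is necessary as well. For affine data in finite dimension, the solvability sets are semialgebraic by the Tarski–Seidenberg theorem.

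In finite dimension, one nonaffine operator is enough to obtain every $F_\sigma$ set.

**Theorem 3.3** *Let $N\ge2$.*

(i) *For any $F_\sigma$ sets $L_\pi\subset\Omega$, there are $1$-inverse-strongly monotone operators $B_1,\dots,B_N$ on $C=\mathbb R^{2N}$ such that $\Lambda_\pi=L_\pi$ for all $\pi$. All of them are gradients of convex functions, and $B_2,\dots,B_N$ are affine. If the sets $L_\pi$ coincide, then $\mathbb R^{N+1}$ suffices.*

(ii) *Let $k=\lfloor N/2\rfloor$. Suppose that, for some data of Problem 1 in $\mathbb R^d$, the order $(1,\dots,N)$ has the solvability set*

$$\{\lambda\in\Omega:\lambda_{k+j}=\lambda_j\text{ for }1\le j\le k\}.$$

*Then $d\ge k/2$.*

*Proof* *Step 1.* We construct an affine system on $\mathbb R^n$ whose solution determines the parameters. Its operators $\bar B_i$ act coordinatewise, and $\bar B_1y=y/2$ in every coordinate. Put $r_i=1-\lambda_i/2\in(0,1)$. We use three types of coordinates. In each, $y$ denotes the corresponding coordinate of the fixed point of the composition.

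(a) For each $i\ge2$, take one coordinate with $\bar B_i=-1$ and $\bar B_l=0$ for $l\ne1,i$. Then $y=r_1y+\lambda_i$, so $y=2\lambda_i/\lambda_1$.

(b) Take one coordinate with $\bar B_2y=y/2-1$ and $\bar B_l=0$ for $l\ge3$. Then $y=r_1r_2y+\lambda_2$, so $4/y=2\lambda_1/\lambda_2+2-\lambda_1$.

(c) For each $i\ge2$, take one coordinate with $\bar B_i=-1$ and $\bar B_ly=y/2$ for $l\ne i$. Then

$$y=\frac{\lambda_i\prod_{l\succ i}r_l}{1-\prod_{l\ne i}r_l}.$$

The $N$ coordinates of types (a) and (b) are independent of $\pi$ and determine $\lambda$. Given $\lambda$, those of type (c) determine the products $\prod_{l\succ i}r_l$. These products increase strictly along the list, so they determine $\pi$.

Thus, for $n=2N-1$, the unique fixed point $y(\pi,\lambda)$ is a continuous injective function of $(\pi,\lambda)$.

*Step 2.* We prove (i). The set

$$Z=\{\tfrac12y(\pi,\lambda):\pi\text{ is an order},\ \lambda\in L_\pi\}$$

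is a countable union of compact sets. Take $g$ from Lemma 2.4, and define on $\mathbb R^n\times\mathbb R$

$$B_1=I-\operatorname{prox}_g,\qquad B_i(y,t)=(\bar B_iy,0)\quad(i\ge2).$$

These are $1$-inverse-strongly monotone gradients of convex functions.

Every solution of (1) satisfies $\sum_i\lambda_iB_ix_i=0$, so the last coordinate of $B_1x_1$ vanishes. By Lemmas 2.1(d) and 2.4(c),

$$B_1(y,t)=(v,0)\quad\Longleftrightarrow\quad v=\tfrac12y\ \text{ and }\ g(\tfrac12y,t)=\tfrac12\|\tfrac12y\|^2.$$

Hence $(y,t)$ is fixed by $G_{\pi,\lambda}$ exactly when $y=y(\pi,\lambda)$ and the last equality holds. By Lemma 2.4(b), such a $t$ exists exactly when $\frac12y(\pi,\lambda)\in Z$. By injectivity, this means $\lambda\in L_\pi$.

If the $L_\pi$ coincide, omit the coordinates of type (c). Then $n=N$.

*Step 3.* We prove (ii) by a cut-and-paste argument of the kind used for lower bounds on communication; compare [1]. For $a\in(0,2)^k$, let $G'_a$ be the composition of the first $k$ factors, with step sizes $a$. Let $G''_a$ be the composition of the remaining factors, with step sizes $a$, followed by step size $1$ if $N$ is odd. By assumption,

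$$\operatorname{Fix}(G''_bG'_a)\ne\emptyset\quad\Longleftrightarrow\quad a=b.\tag{8}$$

By Theorem 3.1 and Baire's theorem, there are $R>0$ and a closed ball $D\subset(0,2)^k$ of positive radius such that each $G''_aG'_a$, $a\in D$, has a fixed point $q_a$ with $\|q_a\|\le R$.

Fix $c\in C$. For $0<\tau<1$, the contraction principle defines a continuous mapping $x_\tau:D\to C$ by

$$x_\tau(a)=\tau c+(1-\tau)G''_aG'_ax_\tau(a).$$

Nonexpansiveness gives $\|x_\tau(a)-q_a\|\le\|c-q_a\|$, so these mappings are uniformly bounded.

Suppose that $k>2d$. By the Borsuk–Ulam theorem, the mapping

$$a\mapsto\bigl(x_\tau(a),\,G'_ax_\tau(a)\bigr)\in\mathbb R^{2d}$$

takes equal values at two antipodal points of $\partial D$. Let $\tau\downarrow0$ and pass to a subsequence. We obtain antipodal points $a\ne b$ and a point $x\in C$ with $G'_ax=G'_bx$ and $G''_bG'_bx=x$. Then $G''_bG'_ax=x$, contrary to (8). □

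For projections with a common relaxation parameter, the critical dimension can be found exactly.

**Theorem 3.4** *Consider Problem 2.*

(i) *For any nonempty closed convex sets $A_1,\dots,A_N\subset\mathbb R^2$, every $\Lambda_\pi$ is semialgebraic. In particular, $\{\varepsilon:(\varepsilon,\dots,\varepsilon)\in\Lambda_\pi\}$ is a finite union of points and intervals.*

(ii) *Let $E_+,E_-\subset(0,2)$ be $F_\sigma$ sets. There are a closed convex set $A_1\subset\mathbb R^3$ and two parallel lines $A_2,A_3$ with the following property. For $\lambda=(\varepsilon,\varepsilon,\varepsilon)$, a cycle exists in the order $(1,2,3)$ exactly when $\varepsilon\in E_+$, and in the order $(1,3,2)$ exactly when $\varepsilon\in E_-$.*

*Proof* *Step 1.* We prove (i). If the sets have a common nonzero recession direction, apply Lemma 2.3 after a rotation. The sets $I_i$ are intervals, so the Tarski–Seidenberg theorem shows that $\Lambda_\pi$ is semialgebraic.

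Otherwise we show that $\Lambda_\pi=\Omega$. Fix $(\pi,\lambda)$ and put $R=\max_id(0,A_i)$. For $0<\tau<1$, let $x^\tau=(1-\tau)G_{\pi,\lambda}x^\tau$. Let $x_i$ be the successive points in the evaluation of $G_{\pi,\lambda}x^\tau$, and put $d_i=d(x_i,A_i)$.

The projection inequality gives $\langle x_i,B_ix_i\rangle\ge d_i^2-Rd_i$. Hence

$$\|x_i-\lambda_iB_ix_i\|^2\le\|x_i\|^2-\lambda_i(2-\lambda_i)d_i^2+2R\lambda_id_i.$$

Summing and using $\|G_{\pi,\lambda}x^\tau\|\ge\|x^\tau\|$, we obtain

$$\sum_i\lambda_i(2-\lambda_i)d_i^2\le2R\sum_i\lambda_id_i.$$

So the $d_i$ are bounded independently of $\tau$, and $x^\tau$ stays within a bounded distance of every $A_i$. If $\|x^\tau\|\to\infty$ along a sequence, a cluster point of $x^\tau/\|x^\tau\|$ would be a common recession direction. Thus $x^\tau$ is bounded, and any cluster point as $\tau\downarrow0$ is a fixed point.

*Step 2.* We prove (ii). In the plane, consider

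$$K=\{(y,r):r\ge y^2/2\},\qquad p_2=(-1,-1),\qquad p_3=(1,-1).$$

Let $x$ be a point, and write $z=P_Kx$ and $\nu=x-z$. For the sets $K,\{p_2\},\{p_3\}$ in this order, the fixed point equation is

$$x=(1-\varepsilon)^2(x-\varepsilon\nu)+\varepsilon\bigl((1-\varepsilon)p_2+p_3\bigr).$$

It is equivalent to

$$q_\varepsilon-z=\Bigl(1+\frac{(1-\varepsilon)^2}{2-\varepsilon}\Bigr)\nu,\qquad q_\varepsilon=\Bigl(\frac\varepsilon{2-\varepsilon},-1\Bigr).$$

Hence there is exactly one cycle, and for it $z=P_Kq_\varepsilon=(y_\varepsilon,y_\varepsilon^2/2)$, where

$$2y_\varepsilon+\tfrac12y_\varepsilon^3=\frac\varepsilon{2-\varepsilon}.$$

The function $\varepsilon\mapsto y_\varepsilon$ is continuous, positive and injective. By symmetry, the other order gives $-y_\varepsilon$ in place of $y_\varepsilon$.

Apply Lemma 2.4 to $Z=\{y_\varepsilon:\varepsilon\in E_+\}\cup\{-y_\varepsilon:\varepsilon\in E_-\}$, and put

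$$A_1=\{(y,r,t):r\ge g(y,t)\},\qquad A_2=\{p_2\}\times\mathbb R,\qquad A_3=\{p_3\}\times\mathbb R.$$

The vector $(0,0,1)$ is a common recession direction. The image of $A_1$ in the $(y,r)$-plane consists of the interior of $K$ and the points $(y,y^2/2)$ with $y\in Z$. The assertion now follows from Lemma 2.3. □

## 4 Conclusion

For $N\ge2$, the only general restriction on the solvability sets of (1) in $(0,2)^N$ is that each is an $F_\sigma$ set. The existence assumption in a convergence theorem such as that of [14] therefore cannot, without further hypotheses, be transferred to other step sizes or to another cyclic order. For $N\ge3$ this remains true for projections onto closed affine subspaces of $\ell^2$, where De Pierro's conjecture also fails.

For a single order, the least dimension in which every $F_\sigma$ set occurs lies between $\frac12\lfloor N/2\rfloor$ and $N+1$. We have not determined its exact value.
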